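# Critical Lagrange multipliers: how many can be stable?

Claude

*Autonomous unpublished manuscript*

**Abstract** Izmailov, Kurennoy and Solodov proved that a Lagrange multiplier survives a set of canonical perturbations which is not asymptotically thin, provided the Lagrange system is 2-regular in a null direction of its Jacobian. We measure how much this condition misses by counting multipliers. For a smooth problem with $n$ variables and $l\le n$ equality constraints, the condition holds for at most $\binom nl$ multipliers at a stationary point, and this bound is sharp. By contrast, for all $3\le l\le n$ we construct a problem with quadratic data whose unique solution has at least $2^l\binom nl e^{-o(n)}$ multipliers that are stable along all perturbation directions outside one hyperplane. None of them satisfies the condition, and their Hölder exponent $1/3$ cannot be improved. We also show that, for quadratic data, at most $\frac13(2^l+1)\binom nl$ multipliers at a stationary point survive non-thin sets of perturbations. Thus the extremal number for quadratic problems in $n$ variables is $(3-o(1))^n$, while 2-regularity accounts for at most $2^n$. If some multiplier satisfies the second-order sufficient condition, then 2-regularity misses none.

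**Keywords** Critical Lagrange multipliers · Critical solutions · Stability · 2-Regularity · Quadratic constraints · Algebraic degree

**Mathematics Subject Classification** 90C31 · 90C20 · 49J53 · 14P05

## 1 Introduction

Consider the optimization problem
$$\text{minimize } f(x)\quad\text{subject to } h(x)=0, \tag{1}$$
where $f:\mathbb R^n\to\mathbb R$ and $h:\mathbb R^n\to\mathbb R^l$ are four times continuously differentiable, and $1\le l\le n$. We call the problem *quadratic* if $f$ and the components of $h$ are polynomials of degree at most 2. Put $p=n+l$, $u=(x,\lambda)$, $L(x,\lambda)=f(x)+\langle\lambda,h(x)\rangle$, and
$$\Phi(u)=L'(u)=\left(\frac{\partial L}{\partial x}(x,\lambda),\ h(x)\right).$$
The canonically perturbed Lagrange system of (1) is
$$\Phi(u)=w,\qquad w=(\chi,y)\in\mathbb R^n\times\mathbb R^l. \tag{2}$$

Let $\bar x$ be a stationary point of (1), with multiplier set $\mathscr M(\bar x)=\{\lambda\mid\Phi(\bar x,\lambda)=0\}$. This set is an affine manifold parallel to $Z=\ker(h'(\bar x))^{\mathrm T}$. For $\lambda\in\mathscr M(\bar x)$, let
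$$H(\lambda)=\frac{\partial^2L}{\partial x^2}(\bar x,\lambda),\qquad Q(\lambda)=\{\xi\in\ker h'(\bar x)\mid H(\lambda)\xi\in\operatorname{im}(h'(\bar x))^{\mathrm T}\}.$$
The multiplier $\lambda$ is *critical* if $Q(\lambda)\neq\{0\}$, and $\dim Q(\lambda)$ is then its *order*; see [9, 11].

When $Z\ne\{0\}$, one would like to know which of the infinitely many multipliers persist under perturbations. We use the following formalization of the distinction between poor and rich classes of perturbations drawn in [11].

**Definition 1** A set $W\subset\mathbb R^p$ is *asymptotically thin* if the outer Lebesgue measure of $W\cap B(0,\delta)$ is $o(\delta^p)$ as $\delta\to0+$. A solution $\bar u$ of the equation $\Phi(u)=0$ is *stable subject to* $W$ if, for $w\in W$ close enough to $0$, Eq. (2) has solutions $u(w)$ tending to $\bar u$ as $w\to0$. It is *widely stable* if it is stable subject to some set which is not asymptotically thin.

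**Definition 2** Let $\Pi$ be the orthogonal projector onto $(\operatorname{im}\Phi'(\bar u))^\perp$. The mapping $\Phi$ is *2-regular* at $\bar u$ in a direction $v$ if the matrix $\Phi'(\bar u)+\Pi\Phi''(\bar u)[v]$ is nonsingular. We call a solution $\bar u$ *kernel 2-regular* if this holds for some $v\in\ker\Phi'(\bar u)$.

We apply the same terms to a multiplier $\bar\lambda$ when they hold for $\bar u=(\bar x,\bar\lambda)$. Izmailov, Kurennoy and Solodov showed that singular noncritical solutions can withstand only thin sets of right-hand side perturbations [11, Proposition 1, Remark 1]. Their positive result [11, Theorem 5] has the following consequence.

**Theorem 1** ([11]) *Every kernel 2-regular solution $\bar u$ is widely stable, with the estimate $\|u(w)-\bar u\|=O(\|w\|^{1/2})$.*

This theorem was preceded by the directional analysis in [9]. It has since been extended to constrained equations [1, 2], to weaker smoothness assumptions [6], and, under a related regularity concept, to set-valued mappings [10]. Sufficient conditions for stability of a given solution that use higher-order terms can be found in [3]. To our knowledge, the number of widely stable multipliers has not been estimated before. Moreover, by [11, Proposition 4], Theorem 1 never applies to a multiplier critical of order 1 when $\operatorname{rank}h'(\bar x)\le l-2$. That case is singled out in [11] as especially difficult.

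We show that Theorem 1 applies to at most $\binom nl$ multipliers at a stationary point, and that the case it leaves out can contain exponentially more widely stable multipliers. Let $N(n,l)$ be the supremum of the number of widely stable multipliers in $\mathscr M(\bar x)$, over all quadratic problems (1) and their stationary points $\bar x$. Our main result determines this number up to a factor subexponential in $n$.

**Theorem 2** *There is an absolute constant $c>0$ such that, for all $3\le l\le n$,*
$$2^l\binom nl\exp\left(-c\,\frac{n\ln\ln n}{\ln n}\right)\ \le\ N(n,l)\ \le\ \frac{2^l+1}{3}\binom nl. \tag{3}$$
*In particular, $\max_{1\le l\le n}N(n,l)=(3-o(1))^n$ as $n\to\infty$.*

Section 2 contains the bound $\binom nl$. It also shows that this bound restricts any stability theorem with a Hölder exponent above $1/3$, and that the second-order sufficient condition makes the hypothesis of Theorem 1 necessary. The upper bound in (3) is proved in Sect. 3. The construction giving the lower bound is in Sect. 4.

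Several of our tools have classical origins. The number $2^l\binom nl$ is the algebraic degree of a generic quadratic problem, computed by Nie and Ranestad [15]. The argument of Sect. 2 combines an orthogonality relation familiar from multiparameter spectral theory [4] with the exterior algebra method [13]. Counting limits of solutions along a generic line of perturbations, as in Sect. 3, is the idea of dynamic intersection theory; see [12] and [7, Chapter 11]. In Sect. 4 we adapt Harnack's method of small perturbations [8], and Chmutov's device of adding polynomials in separate variables that have few critical values [5].

Our notation is as follows. Norms are Euclidean, $B(0,\delta)$ is the open ball of radius $\delta$ about $0$, and $e^i$ is the $i$th coordinate vector. The contingent cone $T_W(0)$ consists of the limits of sequences $\{w^k/t_k\}$ with $w^k\in W$ and $t_k\to0+$. A solution of a square system is *nonsingular* if the Jacobian is nonsingular there. Real linear and bilinear mappings are extended to complex arguments without change of notation. Finally, $D(n,l)=2^l\binom nl$, which is zero for $l>n$.

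## 2 The reach of 2-regularity

We start with two observations which do not use the primal–dual structure. For a solution $\bar u$, write $J=\Phi'(\bar u)$ and define the cone
$$\mathscr C(\bar u)=\left\{Ju+\tfrac12\Phi''(\bar u)[v,v]\ \middle|\ u,v\in\mathbb C^p,\ Jv=0\right\}.$$

**Lemma 1** *(a) If $T_W(0)$ has measure zero, then $W$ is asymptotically thin.*

*(b) If $\bar u$ is not kernel 2-regular, then some nonzero polynomial vanishes on $\mathscr C(\bar u)$.*

*Proof* (a) The intersection of $T_W(0)$ with the closed unit ball has open neighborhoods of arbitrarily small measure. By compactness, each of them contains $\delta^{-1}(W\cap B(0,\delta))$ for all small $\delta>0$.

(b) The polynomial $\det(J+\Pi\Phi''(\bar u)[v])$ vanishes for all real $v\in\ker J$, and hence for all complex ones. The derivative at $(u,v)$ of the polynomial mapping that parameterizes $\mathscr C(\bar u)$ has range $\operatorname{im}J+\Phi''(\bar u)[v,\ker J]$. If this range were $\mathbb C^p$, then $J+\Pi\Phi''(\bar u)[v]$ would map $\ker J$ onto $\operatorname{im}\Pi$, and would therefore be surjective. Thus the derivative has rank less than $p$ everywhere. By the Jacobian criterion, the $p$ components of the mapping are algebraically dependent. □

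**Proposition 1** *Let $\bar u$ be stable subject to a set $W$ which is not asymptotically thin, and let $\|u(w)-\bar u\|=o(\|w\|^{1/3})$ as $w\in W$ tends to $0$. Then $\bar u$ is kernel 2-regular.*

*Proof* Write $u(w)-\bar u=v+a$ with $v\in\ker J$ and $a\in(\ker J)^\perp$, and let $\delta=\|u(w)-\bar u\|$. Then
$$w=Ja+\tfrac12\Phi''(\bar u)[v+a,v+a]+O(\delta^3).$$
This gives $\|a\|=O(\|w\|+\delta^2)$, and so
$$w=Ja+\tfrac12\Phi''(\bar u)[v,v]+O(\delta\|w\|+\delta^3).$$
The remainder is $o(\|w\|)$. Hence $T_W(0)$ lies in the closure of $\mathscr C(\bar u)$. The real zeros of a nonzero polynomial form a set of measure zero, so Lemma 1 yields the assertion. □

Next we use the structure of $\Phi$. The matrix $J$ is symmetric, so $\operatorname{im}J=(\ker J)^\perp$. Therefore, 2-regularity in a direction $v$ is equivalent to nondegeneracy of the bilinear form
$$(u,\tilde u)\mapsto L'''(\bar u)[v,u,\tilde u]\quad\text{on }\ker J. \tag{4}$$
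The primal components of the elements of $\ker J$ form the subspace $Q(\bar\lambda)$, and the elements with zero primal component form $\{0\}\times Z$. If $v$ and $u$ have primal components $\xi$ and $x$, then
$$L'''(\bar u)[v,u,(0,\eta)]=\langle\eta,h''(\bar x)[\xi,x]\rangle. \tag{5}$$

**Theorem 3** *Let $\bar x$ be a stationary point of problem (1), and let $r=\operatorname{rank}h'(\bar x)$. Then the number of kernel 2-regular multipliers in $\mathscr M(\bar x)$ is at most*
$$\binom{n-r}{l-r}\le\binom nl.$$

*Proof* Let $m=l-r=\dim Z$. For $m=0$ the multiplier is unique, so assume that $m\ge1$. Fix a basis $\eta^1,\dots,\eta^m$ of $Z$, and identify $\ker h'(\bar x)$ with $\mathbb R^{n-r}$.

Let $\lambda^1,\dots,\lambda^N$ be distinct kernel 2-regular multipliers. For each $i$, let $\xi^i\in Q(\lambda^i)$ be the primal component of a null direction in which 2-regularity holds. Let $A_i$ be the $m\times(n-r)$ matrix of the mapping
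$$x\mapsto\big(\langle\eta^a,h''(\bar x)[\xi^i,x]\rangle\big)_{a=1}^m,\qquad x\in\ker h'(\bar x).$$
By (5) and the nondegeneracy of (4), no $\eta\in Z\setminus\{0\}$ is orthogonal to $h''(\bar x)[\xi^i,Q(\lambda^i)]$. Thus $A_i$ maps $Q(\lambda^i)$ onto $\mathbb R^m$. Choose an $(n-r)\times m$ matrix $X_i$ with columns in $Q(\lambda^i)$ such that $A_iX_i$ is the identity.

For $j\ne i$ and $x\in Q(\lambda^j)$,
$$\langle\lambda^i-\lambda^j,h''(\bar x)[\xi^i,x]\rangle=\langle H(\lambda^i)\xi^i,x\rangle-\langle H(\lambda^j)x,\xi^i\rangle=0,$$
because both $H(\lambda^i)\xi^i$ and $H(\lambda^j)x$ are orthogonal to $\ker h'(\bar x)$. The coordinates of $\lambda^i-\lambda^j\in Z$ therefore form a nonzero left null vector of $A_iX_j$. Consequently, $\det(A_iX_j)$ equals $1$ for $i=j$ and $0$ for $i\ne j$.

By the Cauchy–Binet formula, $\det(A_iX_j)$ is the inner product of the vectors of $m\times m$ minors of $A_i$ and $X_j$. These vectors have $\binom{n-r}{m}$ components. Hence the $N\times N$ identity matrix has rank at most $\binom{n-r}{m}$. □

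The first bound in Theorem 3 is attained for all $0\le r<l\le n$.

*Example 1* Let $m=l-r$, and set
$$f(x)=\frac12\sum_{i=1}^{n-r}i^mx_i^2,\qquad h_a(x)=\frac12\sum_{i=1}^{n-r}i^{a-1}x_i^2\quad(a=1,\dots,m),$$
and $h_{m+a}(x)=x_{n-r+a}$ for $a=1,\dots,r$. The only feasible point is $\bar x=0$, and $\mathscr M(0)=Z=\mathbb R^m\times\{0\}$. For an $m$-element set $S\subset\{1,\dots,n-r\}$, define $\lambda\in\mathscr M(0)$ by the polynomial identity
$$\tau^m+\sum_{a=1}^m\lambda_a\tau^{a-1}=\prod_{i\in S}(\tau-i).$$
At $(0,\lambda)$ we have $\ker J=\operatorname{span}\{e^i\mid i\in S\}\times Z$. For $v=(\sum_{i\in S}e^i,0)$, the form (4) has the matrix
$$\begin{pmatrix}0&V^{\mathrm T}\\V&0\end{pmatrix},\qquad V=(i^{a-1})_{1\le a\le m,\ i\in S}.$$
The Vandermonde matrix $V$ is nonsingular. This gives $\binom{n-r}{m}$ distinct kernel 2-regular multipliers. □

In this example the zero multiplier satisfies the second-order sufficient condition. Whenever such a multiplier exists, the hypothesis of Theorem 1 cannot be weakened, even if the estimate is dropped.

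**Proposition 2** *Suppose that $H(\lambda^0)$ is positive definite on $\ker h'(\bar x)$ for some $\lambda^0\in\mathscr M(\bar x)$. Then a multiplier $\bar\lambda\in\mathscr M(\bar x)$ is widely stable if and only if it is kernel 2-regular. In particular, the bound of Theorem 3 then applies to all widely stable multipliers.*

*Proof* Sufficiency is Theorem 1. If $Z=\{0\}$, then $\bar\lambda=\lambda^0$ and $J$ is nonsingular, so there is nothing more to prove. Let $Z\ne\{0\}$, let $\bar x=0$, and let $\bar\lambda$ be stable subject to a set $W$ which is not asymptotically thin.

Put $Q=Q(\bar\lambda)$ and $\eta^0=\lambda^0-\bar\lambda\in Z$. Define $b:Q\to Z$ by $b(\xi)=\frac12P_Zh''(0)[\xi,\xi]$, where $P_Z$ is the orthogonal projector onto $Z$. Then
$$2\langle\eta^0,b(\xi)\rangle=\langle H(\lambda^0)\xi,\xi\rangle>0\quad\forall\,\xi\in Q\setminus\{0\}. \tag{6}$$

Take $w^k=(\chi^k,y^k)\in W\setminus\{0\}$ with $w^k\to0$ and $w^k/\|w^k\|\to(\chi,y)$. The corresponding solutions $(x^k,\lambda^k)\to(0,\bar\lambda)$ satisfy
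$$\begin{aligned}\chi^k&=H(\bar\lambda)x^k+(h'(0))^{\mathrm T}(\lambda^k-\bar\lambda)+o(\|x^k\|),\\ y^k&=h'(0)x^k+\tfrac12h''(0)[x^k,x^k]+o(\|x^k\|^2).\end{aligned}$$
Let $\rho_k=\max\{\|x^k\|,\|w^k\|^{1/2}\}$. Along a subsequence, $x^k/\rho_k\to\xi$ and $\|w^k\|/\rho_k^2\to\theta$, with $(\xi,\theta)\ne(0,0)$. Dividing both relations by $\rho_k$ shows that $\xi\in Q$. Applying $P_Z$ to the second relation and dividing by $\rho_k^2$ gives $b(\xi)=\theta P_Zy$. By (6), $\theta>0$, and so $P_Zy\in b(Q)$.

Thus $T_W(0)\subset\{(\chi,y)\mid P_Zy\in b(Q)\}$. By Lemma 1(a), $b(Q)$ is not of measure zero in $Z$. Sard's theorem then gives $\xi\in Q$ for which $B=b'(\xi)$ is surjective.

Choose $v\in\ker J$ with primal component $\xi$, and identify a complement of $\{0\}\times Z$ in $\ker J$ with $Q$. By (5), the form (4) for the null direction $v+\kappa(0,\eta^0)$ has the matrix
$$\begin{pmatrix}T+\kappa P&B^{\mathrm T}\\B&0\end{pmatrix},$$
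where $T$ does not depend on $\kappa$, and $P$ is the positive definite matrix of the quadratic form in (6). For large $\kappa$ the upper left block is positive definite. Since $B$ is surjective, the whole matrix is then nonsingular. □

## 3 An upper bound for quadratic problems

We now drop all second-order assumptions and all requirements on the rate. The idea is that, for a generic complex perturbation, each nonunique widely stable multiplier attracts at least two solutions. It attracts at least three unless it is kernel 2-regular.

We use the two-homogeneous Bézout theorem [14]. It states that a square polynomial system in $(x,\lambda)\in\mathbb C^n\times\mathbb C^l$, whose $i$th equation has degree at most $a_i$ in $x$ and at most $b_i$ in $\lambda$, has no more isolated solutions than the coefficient of $\alpha^n\beta^l$ in $\prod_i(a_i\alpha+b_i\beta)$. For system (2) with quadratic data, this product is $(\alpha+\beta)^n(2\alpha)^l$, and the coefficient is $D(n,l)$.

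**Theorem 4** *For all $1\le l\le n$, it holds that $N(n,l)\le\frac13(2^l+1)\binom nl$.*

*Proof* The stated bound is at least 1, so we can assume that $Z\ne\{0\}$. Let $\bar u^i=(\bar x,\lambda^i)$, $i=1,\dots,N$, be distinct widely stable solutions. All the matrices $J_i=\Phi'(\bar u^i)$ are singular.

Regard $\Phi$ as a polynomial mapping of $\mathbb C^p$. Let $X\subset\mathbb C^p\times\mathbb C\times\mathbb C^p$ be the Zariski closure of the graph
$$\{(u,t,d)\mid t\ne0,\ d=\Phi(u)/t\}.$$
Then $X$ is irreducible of dimension $p+1$, and $\Phi(u)=td$ on $X$. Its proper closed subset $X_0=X\cap\{t=0\}$ has dimension at most $p$.

Let $\bar u^i$ be stable subject to a set $W_i$ which is not asymptotically thin. If $w^k\in W_i$, $t_k\to0+$ and $w^k/t_k\to d$, then the points $(u(w^k),t_k,w^k/t_k)\in X$ converge to $(\bar u^i,0,d)$. Hence the algebraic set $\{d\in\mathbb C^p\mid(\bar u^i,0,d)\in X\}$ contains $T_{W_i}(0)$. By Lemma 1(a), this cone has positive measure in $\mathbb R^p$. Therefore,
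$$(\bar u^i,0,d)\in X\quad\forall\,d\in\mathbb C^p,\ i=1,\dots,N. \tag{7}$$

By the algebraic form of Sard's theorem, some nonzero polynomial $\Delta$ vanishes at all critical values of $\Phi$. Fix $d\in\mathbb C^p$ with the following properties:

(i) $\Delta(d)\ne0$;

(ii) the fiber of $X_0$ over $d$ is finite;

(iii) $d\notin\operatorname{im}J_i$ for all $i$;

(iv) $d\notin\mathscr C(\bar u^i)$ whenever $\bar u^i$ is not kernel 2-regular.

Such $d$ exists because each property holds outside a proper algebraic subset. For (ii) this follows from $\dim X_0\le p$, and for (iv) from Lemma 1(b).

By the fiber dimension theorem, every component of the fiber of $X$ over $d$ has dimension at least $\dim X-p=1$. By (7), this fiber contains an irreducible curve through $(\bar u^i,0)$. By (ii), $t$ is not constant on the curve. A local branch of the curve thus has an injective holomorphic parameterization $\zeta\mapsto(u^i(\zeta),\zeta^{m_i})$, where $m_i\ge1$ is an integer, and
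$$u^i(0)=\bar u^i,\qquad\Phi(u^i(\zeta))=\zeta^{m_i}d. \tag{8}$$

For small $t\ne0$, the roots of $\zeta^{m_i}=t$ give $m_i$ distinct solutions of $\Phi(u)=td$ near $\bar u^i$. By (i), $\Delta(td)$ is a nonzero polynomial in $t$, so these solutions are nonsingular for all small $t\ne0$. It follows that $\sum_im_i\le D(n,l)$.

Write $u^i(\zeta)=\bar u^i+\zeta v+\zeta^2a+O(|\zeta|^3)$ and compare coefficients in (8). If $m_i=1$, then $d=J_iv$, contradicting (iii). If $m_i=2$, then
$$J_iv=0,\qquad d=J_ia+\tfrac12\Phi''(\bar u^i)[v,v],$$
and (iv) implies that $\bar u^i$ is kernel 2-regular. By Theorem 3, this happens for at most $\binom nl$ indices. We conclude that $3N-\binom nl\le\sum_im_i\le D(n,l)$. □

Together with Theorem 1 and Example 1, this gives $N(n,1)=n$. At the other extreme $l=n$, Theorem 3 allows at most one kernel 2-regular multiplier. Yet Theorem 4 is sharp there up to a constant factor.

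*Example 2* Let $n=l=k+2$ with $k\ge1$, let $x=(z,t,s)\in\mathbb R^k\times\mathbb R\times\mathbb R$, and let $a=(2,4,\dots,2^k)$. Consider the problem
$$\text{minimize } s\langle a,z\rangle\quad\text{subject to } z_i^2-t^2=0\ \ (i=1,\dots,k),\quad s-t^2=0,\quad ts=0.$$
Its only feasible point is $\bar x=0$. Write $\lambda=(\eta,\alpha,\beta)$, fix $\sigma\in\{-1,1\}^k$, and let $w\ne0$ tend to zero in the cone $|y_l|\ge\|w\|/2$.

The last two perturbed constraints have a solution with $t/y_l^{1/3}\to1$ and $s=t^2+y_{l-1}$. In particular, $\|w\|=O(|t|^3)$. The other constraints have solutions $z_i=\sigma_it+O(t^2)$. The remaining equations in (2) are
$$a_is+2\eta_iz_i=\chi_i,\qquad-2t\sum_i\eta_i-2\alpha t+\beta s=\chi_{k+1},\qquad\langle a,z\rangle+\alpha+\beta t=\chi_{k+2}.$$
The first group gives $\eta_i=-a_i\sigma_it/2+O(t^2)$. Eliminating $\alpha$ from the other two equations gives
$$(s+2t^2)\beta=-3\langle a,\sigma\rangle t^2+O(|t|^3).$$
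Thus $\lambda\to(0,0,-\langle a,\sigma\rangle)$. These $2^k$ limits are distinct, and so
$$2^{n-2}\le N(n,n)\le(2^n+1)/3\quad\text{for all }n\ge3.\qquad\square$$

## 4 Problems with many stable multipliers

The next theorem provides the lower bound in (3).

**Theorem 5** *There is an absolute constant $c>0$ such that, for all $3\le l\le n$, there exist a quadratic problem (1) and a finite set $\Lambda\subset\mathscr M(0)$ with the following properties.*

*(a) The feasible set is a linear subspace on which $f(x)=\|x\|^2$. The point $\bar x=0$ is the unique solution and the unique stationary point, and $\operatorname{rank}h'(0)=1$.*

*(b) Every multiplier in $\Lambda$ is critical of order 1, and $|\Lambda|\ge D(n,l)\exp(-cn\ln\ln n/\ln n)$.*

*(c) There exist $\varepsilon>0$ and $C>0$, depending on the problem, such that for every $\bar\lambda\in\Lambda$ and every $w=(\chi,y)$ with $y_l\ne0$ and $\|w\|^2\le\varepsilon|y_l|^{5/3}$, Eq. (2) has a solution satisfying*
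$$\|u(w)-(0,\bar\lambda)\|\le C\,\frac{\|w\|^2}{|y_l|^{5/3}}. \tag{9}$$

*(d) No multiplier in $\mathscr M(0)$ is kernel 2-regular.*

*Remark 1* On the set $W=\{w\mid\|w\|^{7/6}\le|y_l|\}$, the right-hand side of (9) is at most $C\|w\|^{1/18}$. Thus all multipliers in $\Lambda$ are stable subject to this one set. It is star-like with respect to $0$, it contains an initial segment of every ray outside the hyperplane $y_l=0$, and its complement is asymptotically thin.

On each cone $|y_l|\ge\gamma\|w\|$ with $0<\gamma<1$, estimate (9) is $O(\|w\|^{1/3})$. By (d) and Proposition 1, it cannot be improved to $o(\|w\|^{1/3})$ on any set which is not asymptotically thin. By (a), quadratic growth cannot replace the second-order sufficient condition in Proposition 2. □

The proof has three stages. We first build a quadratic problem whose Lagrange system has many nonsingular real solutions. We then make the objective values at many such solutions coincide. Finally, homogenization collapses their primal parts to one point, while their multipliers remain distinct.

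The first two stages concern auxiliary quadratic problems
$$\text{minimize }\varphi(\xi)\quad\text{subject to } g(\xi)=0, \tag{10}$$
with $\xi\in\mathbb R^k$ and $j$ constraints. Their Lagrangian is $\mathscr L(\xi,\eta)=\varphi(\xi)+\langle\eta,g(\xi)\rangle$. By a *nonsingular pair* of (10) we mean a nonsingular real solution of $\mathscr L'(\xi,\eta)=0$. By the implicit function theorem, such pairs persist and move continuously under small changes of the coefficients.

**Lemma 2** *For all $1\le j\le k$, there is a quadratic problem (10) in which $g_1$ has a positive definite Hessian, and which has $D(k,j)$ distinct nonsingular pairs, with $\partial^2\mathscr L/\partial\xi^2$ nonsingular at each of them.*

*Proof* Fix $k$, and identify $\mathbb R^i$ with $\operatorname{span}\{e^1,\dots,e^i\}\subset\mathbb R^k$. We prove by induction on $j$ that there is a problem (10), with the Hessian of $g_1$ positive definite, whose restriction to each $\mathbb R^i$, $j\le i\le k$, has a set $S_i$ of $D(i,j)$ nonsingular pairs.

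For $j=1$, take $\varphi(\xi)=\sum_{a=1}^ka\xi_a^2$ and $g_1(\xi)=\|\xi\|^2-1$. On $\mathbb R^i$, the $2i$ pairs $(\pm e^a,-a)$, $a\le i$, are nonsingular. Indeed, the constraint gradient is $\pm2e^a$, and the Hessian of the Lagrangian is nonsingular on its orthogonal complement.

Suppose that the claim holds for some $j<k$. We can assume that, for $i=j+1,\dots,k$,
$$\xi_i\ne0\quad\forall\,(\xi,\eta)\in S_i,\qquad\frac{\partial\mathscr L}{\partial\xi_i}(\xi,\eta)\ne0\quad\forall\,(\xi,\eta)\in S_{i-1}. \tag{11}$$
For a given $i$, the first property is achieved by an arbitrarily small translation of the argument along $e^i$. The second is achieved by adding an arbitrarily small multiple of $\xi_i$ to $\varphi$, which leaves $S_{i-1}$ unchanged. Both survive sufficiently small further changes, so all these properties can be arranged one after another.

We next construct polynomials $\psi_i$ of degree at most 2 on $\mathbb R^i$, $i=j,\dots,k$, such that:

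(P1) $\psi_i(\xi)>0$ for all $(\xi,\eta)\in S_i$;

(P2) the restriction of (10) to $\mathbb R^i$, with the additional constraint $\psi_i=0$, has $D(i,j+1)$ nonsingular pairs in which the multiplier of $\psi_i$ is nonzero.

Since $D(j,j+1)=0$, we can start with $\psi_j\equiv1$. Given $\psi=\psi_{i-1}$, write $\xi=(\zeta,\tau)\in\mathbb R^{i-1}\times\mathbb R$ and put
$$\psi_i(\zeta,\tau)=\tau^2-\delta^2\psi(\zeta),$$
with $\delta>0$ small. Property (P1) follows from the first part of (11). If $\mu$ denotes the new multiplier, the Lagrange system in (P2) is
$$\frac{\partial\mathscr L}{\partial\zeta}-\mu\delta^2\psi'(\zeta)=0,\qquad g=0,\qquad\tau^2-\delta^2\psi(\zeta)=0,\qquad\frac{\partial\mathscr L}{\partial\tau}+2\mu\tau=0. \tag{12}$$
We find two families of its solutions.

For the first family, substitute $\tau=\delta\sigma$ and $\mu=\nu/\delta$, and divide the third equation by $\delta^2$. The resulting system in $(\zeta,\eta,\sigma,\nu)$ is polynomial in $\delta$. At $\delta=0$ it reads
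$$\frac{\partial\mathscr L}{\partial\zeta}(\zeta,0,\eta)=0,\qquad g(\zeta,0)=0,\qquad\sigma^2-\psi(\zeta)=0,\qquad\frac{\partial\mathscr L}{\partial\tau}(\zeta,0,\eta)+2\nu\sigma=0.$$
By (P1) for $i-1$, each pair in $S_{i-1}$ yields two real solutions, with $\sigma=\pm\sqrt{\psi(\zeta)}\ne0$. By the second part of (11), $\nu\ne0$. The Jacobian is block triangular. Its diagonal blocks are the Jacobian of the Lagrange system on $\mathbb R^{i-1}$ and two scalars $2\sigma$, so it is nonsingular. Hence, for small $\delta>0$, system (12) has $2D(i-1,j)$ nonsingular real solutions with $|\mu|$ of exact order $\delta^{-1}$.

For the second family, substitute $\tau=\delta^2\sigma$ and $\mu=-\nu/\delta^2$, and divide the third equation by $-\delta^2$. The system is again polynomial in $\delta$, and at $\delta=0$ it reads
$$\frac{\partial\mathscr L}{\partial\zeta}(\zeta,0,\eta)+\nu\psi'(\zeta)=0,\qquad g(\zeta,0)=0,\qquad\psi(\zeta)=0,\qquad\frac{\partial\mathscr L}{\partial\tau}(\zeta,0,\eta)-2\nu\sigma=0.$$
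By (P2) for $i-1$, the first three equations have $D(i-1,j+1)$ nonsingular real solutions with $\nu\ne0$. The last equation determines $\sigma$, and the full Jacobian is block triangular and nonsingular. Hence (12) has $D(i-1,j+1)$ nonsingular real solutions with $|\mu|$ of exact order $\delta^{-2}$.

For small $\delta$ the two families are disjoint. Since
$$2D(i-1,j)+D(i-1,j+1)=D(i,j+1),$$
property (P2) holds for $i$. The restriction of $\psi_k$ to $\mathbb R^i$ is a nonzero multiple of $\psi_i$. Thus the choice $g_{j+1}=\psi_k$ completes the induction on $j$.

It remains to make $\partial^2\mathscr L/\partial\xi^2$ nonsingular on $S_k$. Given $(\bar\xi,\bar\eta)\in S_k$, add $\delta\|\xi-\bar\xi\|^2$ to $\varphi$. This pair remains a solution, and its Hessian increases by $2\delta$ times the identity, so it is nonsingular for all small $\delta>0$. The other pairs persist, and Hessians that were nonsingular remain so. We treat the pairs one at a time. □

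**Lemma 3** *Let $1\le j\le k$, $K=1+\lfloor\frac12\log_3k\rfloor$ and $b=\lceil k/K\rceil$. There exist a quadratic problem (10) and a finite set $S$ of its nonsingular pairs such that:*

*(a) at every $(\xi,\eta)\in S$, it holds that $\varphi(\xi)=0$ and $\partial^2\mathscr L/\partial\xi^2$ is nonsingular;*

*(b) $|S|\ge D(k,j)\,(K+1)^{-b}\,(b+1)^{-5\sqrt k}$;*

*(c) the common zeros of the homogeneous quadratic parts of $g_1,\dots,g_j$ form a linear subspace, on which the homogeneous quadratic part of $\varphi$ equals $\|\xi\|^2$.*

*Proof* For every $(k',j')$ with $1\le k'\le K$ and $0\le j'\le k'$, fix one model problem with $k'$ variables and $j'$ constraints, together with $D(k',j')$ of its nonsingular pairs. For $j'\ge1$, use Lemma 2. For $j'=0$, use the unconstrained problem with objective $\|\xi\|^2$. Let $V$ be the set of objective values at all these pairs. Then
$$|V|\le\sum_{k'=1}^K\sum_{j'=0}^{k'}D(k',j')=\sum_{k'=1}^K3^{k'}\le\frac32\,3^K\le5\sqrt k.$$

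Write $k=k_1+\dots+k_b$ with $1\le k_a\le K$. Vandermonde's identity gives
$$D(k,j)=\sum_{\substack{j_1+\dots+j_b=j\\0\le j_a\le k_a}}\ \prod_{a=1}^bD(k_a,j_a).$$
There are at most $(K+1)^b$ terms. Fix $(j_1,\dots,j_b)$ for which the term is at least $D(k,j)(K+1)^{-b}$.

Take the model problems of types $(k_a,j_a)$ in disjoint groups of variables, add their objectives, and impose all their constraints. Any choice of one fixed pair in each block gives a nonsingular pair of the resulting problem, with $\partial^2\mathscr L/\partial\xi^2$ nonsingular.

The objective value at such a pair is a sum of $b$ elements of $V$. It is determined by how many times each element occurs, so it takes at most $(b+1)^{|V|}$ values. Let $S$ consist of the pairs with a most frequent value, and subtract that value from the objective. This proves (a) and (b).

In each block with $j_a\ge1$, the first constraint has a positive definite quadratic part. Hence the common zeros in (c) are exactly the vectors supported on the blocks with $j_a=0$. This proves (c). □

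*Proof (of Theorem 5)* Apply Lemma 3 with $k=n-2$ and $j=l-2$. Let $x=(z,t,s)\in\mathbb R^k\times\mathbb R\times\mathbb R$, and define
$$f(x)=t^2\varphi(z/t),\qquad h(x)=\big(t^2g(z/t),\ s-t^2,\ ts\big). \tag{13}$$
Here $t^2\varphi(z/t)$ and the components of $t^2g(z/t)$ are understood as quadratic forms in $(z,t)$, defined also for $t=0$. With $\lambda=(\eta,\alpha,\beta)\in\mathbb R^j\times\mathbb R\times\mathbb R$, we have
$$L(x,\lambda)=t^2\mathscr L(z/t,\eta)+\alpha(s-t^2)+\beta ts.$$
Since $f'(0)=0$ and the only nonzero row of $h'(0)$ comes from $s-t^2$, it holds that
$$\operatorname{rank}h'(0)=1,\qquad\ker h'(0)=\{x\mid s=0\},\qquad\mathscr M(0)=Z=\{\lambda\mid\alpha=0\}.$$
Set
$$\Lambda=\{(\bar\eta,0,0)\mid(\bar\xi,\bar\eta)\in S\}.$$

We start with (a). The last two constraints are equivalent to $t=s=0$. By Lemma 3(c), the feasible set is then a linear subspace on which $f(x)=\|x\|^2$. At any stationary point $x$ we therefore have $h'(x)x=0$, and so $0=\langle f'(x),x\rangle=2\|x\|^2$.

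For (b), take $(\bar\xi,\bar\eta)\in S$, put $\bar\lambda=(\bar\eta,0,0)$, and let $G$ be the nonsingular Hessian of $\mathscr L(\cdot,\bar\eta)$. This quadratic function has $\bar\xi$ as its only stationary point. Thus $\bar\eta$ determines $\bar\xi$, and $|\Lambda|=|S|$. Moreover, $\mathscr L(\bar\xi,\bar\eta)=\varphi(\bar\xi)=0$, so
$$L(x,\bar\lambda)=\tfrac12\langle G(z-t\bar\xi),\,z-t\bar\xi\rangle.$$
Hence $Q(\bar\lambda)$ is spanned by $(\bar\xi,1,0)$, and $\bar\lambda$ is critical of order 1. Next, since $l\ge3$,
$$\frac{D(n,l)}{D(k,j)}=\frac{4n(n-1)}{l(l-1)}\le n^2.$$
By Lemma 3(b),
$$\ln\frac{D(n,l)}{|\Lambda|}\le2\ln n+b\ln(K+1)+5\sqrt k\,\ln(b+1).$$
The right-hand side depends only on $n$ and is $O(n\ln\ln n/\ln n)$. This proves (b).

We turn to (c). As $S$ is finite, it suffices to consider one pair $(\bar\xi,\bar\eta)\in S$. Let $\tau$ be the real cube root of $y_l$, and set
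$$\omega=\frac{\|w\|}{\tau^2},\qquad\rho=\frac{\omega^2}{|\tau|}=\frac{\|w\|^2}{|y_l|^{5/3}}.$$
Since $|\tau|^3\le\|w\|$, we have $|\tau|\le\omega\le\rho\le\varepsilon$. In what follows, $\varepsilon$ is small and all implied constants are independent of $w$.

The last two equations of (2) are
$$s=t^2+y_{l-1},\qquad t^3+y_{l-1}t=\tau^3.$$
With $t=\theta\tau$, the second becomes $\theta^3+(y_{l-1}/\tau^2)\theta=1$, which has a solution $\theta=1+O(\omega)$. This fixes $t$ and $s$, with
$$t=\tau(1+O(\omega)),\qquad s+2t^2=3\tau^2(1+O(\omega)). \tag{14}$$

Write $\chi=(\chi^z,\chi^t,\chi^s)$ and $y^g=(y_1,\dots,y_j)$, and put $z=t\xi$. The equations of (2) corresponding to $z$ and $\eta$ become
$$\frac{\partial\mathscr L}{\partial\xi}(\xi,\eta)=\frac{\chi^z}{t},\qquad g(\xi)=\frac{y^g}{t^2}. \tag{15}$$
Their right-hand sides are $O(\omega)$. By the inverse function theorem at the nonsingular pair $(\bar\xi,\bar\eta)$, they have a solution $(\xi,\eta)=(\bar\xi,\bar\eta)+O(\omega)$. Both $\mathscr L$ and its gradient vanish at $(\bar\xi,\bar\eta)$, so
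$$\mathscr L(\xi,\eta)=O(\omega^2). \tag{16}$$
This estimate is the reason for equalizing the objective values in Lemma 3.

In view of (15), the two remaining equations of (2) are
$$2t\mathscr L(\xi,\eta)-\langle\chi^z,\xi\rangle-2\alpha t+\beta s=\chi^t,\qquad\alpha+\beta t=\chi^s.$$
They are solved by
$$\beta=\frac{\chi^t+2t\chi^s+\langle\chi^z,\xi\rangle-2t\mathscr L(\xi,\eta)}{s+2t^2},\qquad\alpha=\chi^s-\beta t.$$
From (14) and (16) we get $\beta=O(\omega+\omega^2/|\tau|)=O(\rho)$, and then $\alpha=O(\rho)$. Also, $\|\eta-\bar\eta\|=O(\omega)$ and $\|x\|=O(|\tau|)$. This proves (9).

Finally, $e^l\in Z$, and the bilinear form $h_l''(0)$ vanishes on $\ker h'(0)=\{x\mid s=0\}$. By (5), the nonzero vector $(0,e^l)\in\ker J$ is a null vector of the form (4), for every multiplier and every $v\in\ker J$. This proves (d). □

*Proof (of Theorem 2)* The inequalities (3) follow from Theorems 4 and 5 and Remark 1. Since $\sum_{l=0}^nD(n,l)=3^n$, the largest term of this sum lies between $3^n/(n+1)$ and $3^n$. For large $n$ it has $l\ge3$. The last assertion follows. □

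Theorem 2 leaves a factor $e^{o(n)}$ undetermined. In particular, it does not give the value of $N(n,l)$ for fixed $l$, where Example 1 provides the better lower bound $\binom nl$ for large $n$. Our last example shows that, unlike Theorem 3, Theorem 4 needs a restriction on the degree.

*Example 3* Let $n=l=2$ and $x=(z,t)$. For an integer $d\ge2$, put $P(\xi)=\prod_{i=1}^d(\xi-i)$, and consider the polynomials
$$f(x)=zt^d,\qquad h(x)=\big(t^dP(z/t),\ t^{d+1}\big).$$
Fix $i\in\{1,\dots,d\}$, and let $w\ne0$ tend to zero in the cone $y_2\ge\|w\|/2$. The perturbed constraints have a solution with $t=y_2^{1/(d+1)}$, $z=\xi t$ and $\xi=i+O(t)$. The matrix $h'(x)$ is nonsingular there, so (2) determines $\lambda$.

The equation $t^d+\lambda_1t^{d-1}P'(\xi)=\chi_1$ gives $\lambda_1=O(t)$. By Euler's identity for homogeneous polynomials,
$$(d+1)f(x)+d\lambda_1y_1+(d+1)\lambda_2y_2=\langle\chi,x\rangle.$$
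Dividing by $(d+1)t^{d+1}$, we obtain $\lambda_2=-i+O(t)$. Thus the $d$ multipliers $(0,-i)$ at $\bar x=0$ are all widely stable, and no bound in terms of $n$ and $l$ alone holds for general polynomial problems. □
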